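\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\sat}{\operatorname{sat}}

\begin{document}

\title{Event-triggered Synchronization under Markovian Switching without a Common Clock: Bounded Event Rates and a Topological Obstruction to Dwell Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks of identical, autonomous, globally Lipschitz systems whose coupling is switched by a Markov chain. Each node broadcasts its state at its own event times, and the value is held constant until its next event. A node chooses these times from its own trajectory alone. Its timer runs at the same rate as the others, but there is no common origin of time. We construct one triggering rule, with one small parameter, whose event rate is bounded on every signal. If the continuously coupled network synchronizes globally and exponentially in mean square, then so does the event-triggered network, at a rate as close to the original one as desired. This holds for every target trajectory and also without a leader, and the parameter depends on the switching speed only through the stability constants of the continuous network. We then ask whether the events can also be separated by a positive dwell time. Consider such a network, pinned and jointly rooted at the target, with invertible inner coupling. Let the target range over a compact invariant set without equilibria, and let inter-event times be bounded by a constant smaller than every period in that set. We prove that a stable rule with a dwell time exists if and only if the flow on the set has a global cross-section. This condition fails already when a node consists of two harmonic oscillators.
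\end{abstract}

\section{Introduction}
Pinning control steers a network to a trajectory of the uncoupled system by acting on a few nodes \cite{Chen07}. When links and pinned nodes change with time, it may happen that no single configuration is stabilizing. The network can still be stable if the averaged configuration is stable and the switching is fast \cite{Stilwell,Han14}.

Event-triggered control aims to keep such properties while communicating only at isolated instants \cite{Astrom,Dimarogonas,Nowzari}. Han, Lu and Chen \cite{Han16} combined it with fast Markovian switching in a very economical architecture: each node broadcasts its own state at its own times, and the receivers simply hold that value. Their triggers, however, require every node to monitor its neighbors and to know its distance to the target. Their result on Zeno behavior gives a positive next inter-event time for at least one node, and a uniform bound only for nodes that carry a fixed share of the total error. The number of broadcasts is not bounded.

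There is a basic reason why such a bound is hard to obtain. Suppose that all nodes lie exactly on one moving trajectory $s$. If two neighbors last broadcast at different times $t'$ and $t''$, their coupling is proportional to $s(t')-s(t'')$ and pushes them off the trajectory. A rule that drives the holding error to zero removes this force, but needs an unbounded event rate when the speed of $s$ stays away from zero. With a bounded rate, the nodes must instead come to agree on \emph{when} to broadcast.

Earlier work deals with this difficulty in several ways. Constant thresholds and fixed quantizers give convergence to a neighborhood \cite{Seyboth,Ceragioli}. This is also the guarantee in the recent paper \cite{Gkesoulis}, which treats a moving leader with held broadcasts and purely local triggers. Exact synchronization with a dwell time is obtained for linear nodes in \cite{Liu}, where the hold is replaced by estimators that run a model of the node. Other schemes sample the two ends of a link at the same instant \cite{Lu15,DePersis}. One can also assume a common clock, or build one from exchanged pulses \cite{Proskurnikov}. For phase oscillators, local synchronization by piecewise constant feedback is proved in \cite{Burden}. We know of no earlier result that gives exact synchronization of general nonlinear nodes at a bounded event rate with held broadcasts and purely local triggers.

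In this paper we determine what such triggers can do, for identical autonomous Lipschitz nodes whose timers have equal rates and arbitrary offsets.
\begin{enumerate}
\item \emph{A bounded event rate is always possible.} Theorem \ref{thm1} gives an explicit rule that preserves global mean square exponential synchronization of the continuous network, along every trajectory and robustly to bounded disturbances. The rule uses no model and no information about the neighbors, the target or the topology. Under the average-network condition of \cite{Han16}, with a diagonal weight matrix, one event rate serves all sufficiently high switching speeds (Corollary \ref{cor1}).
\item \emph{A dwell time is a topological matter.} A positive minimum inter-event time is a standard design goal \cite{Nowzari}, and disturbances are known to destroy it for many rules \cite{Borgers}. Theorem \ref{thm2} finds an obstruction that needs no disturbance. It concerns rooted pinned networks with invertible inner coupling, targets in a compact invariant set without equilibria, and inter-event times bounded by a constant smaller than every period in that set. In this setting a stable rule with a dwell time exists exactly when the set has a global cross-section.
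\end{enumerate}

The idea of the rule is to let the trajectory serve as the clock. Each node restarts its timer at landmarks of its own path, so that nodes with close paths have close event times. Cutting a data stream at places determined by its content is familiar in file synchronization \cite{LBFS}. Markers whose weights fade continuously to zero are borrowed from topological dynamics \cite{GLT}, and the theory of global cross-sections goes back to Schwartzman \cite{Schwartzman}. What is needed here is a causal construction, with Lipschitz bounds valid at every speed and in every direction, that can be placed inside a randomly switching feedback loop.

Sec.~\ref{sec-pre} formulates the problem and proves a general stability criterion. Sec.~\ref{sec-main} contains the two theorems and their proofs. Sec.~\ref{sec-ex} gives examples, and Sec.~\ref{sec-con} concludes.

{\em Notations}: $|\cdot|$ is the maximum norm of a vector and the induced norm of a matrix. The $l$-th coordinate of $y$ is $y^l$. We write $X^s=(X+X^\top)/2$, $\otimes$ for the Kronecker product, and $\sat(y)=\min\{1,\max\{0,y\}\}$. Inequalities for derivatives hold almost everywhere.

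\section{Preliminaries}\label{sec-pre}
Consider nodes $i=0,\dots,m$ with states $x_i\in\R^n$ and
\begin{equation}\label{net}
\dot x_i=f(x_i)-c\sum_{j=0}^m L_{ij}(\sigma_t)\Gamma\,[\hat x_j-\hat x_i]+d_i(t),\qquad t\ge0 .
\end{equation}
Here $\hat x_i(t)=x_i(t-a_i(t))$ is the last value broadcast by node $i$, and the \emph{age} $a_i(t)$ is the time since that event. Each $L(k)$ is the Laplacian of a weighted digraph, so it has nonpositive off-diagonal entries and zero row sums. The coupling strength is $c>0$ and the inner coupling is $\Gamma\in\R^{n\times n}$. The disturbances are deterministic and measurable, with $|d_i|\le\bar d$.

The network is \emph{pinned} if row $0$ of every $L(k)$ vanishes and $d_0=0$. Then $x_0=s$ is the target, it solves $\dot s=f(s)$, and $-L_{i0}(k)$ is the pinning gain of node $i$ in mode $k$. Without this restriction, (\ref{net}) also describes leaderless networks.

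The switching signal $\sigma_t$ is a Markov chain on $\{1,\dots,N\}$ with generator $\omega Q$. The matrix $Q=[q_{kj}]$ is irreducible with invariant distribution $\pi$, and $\omega>0$ is the switching speed. Let $\cF_t$ be the natural filtration. The number
\[
V_Q=\int_0^\infty|Qe^{tQ}|\,dt
\]
is finite, because $Qe^{tQ}$ decays exponentially, and it does not change when $Q$ is replaced by $\omega Q$.

\begin{definition}
A \emph{local rule} assigns to each continuous signal $y:[0,\infty)\to\R^n$, in a Borel way, a locally finite set $E(y)\subset[0,\infty)$ containing $0$, such that $E(y)\cap[0,t]$ depends only on $y|_{[0,t]}$. Node $i$ starts its rule at an arbitrary time $o_i\le-1$, and its event times are $o_i+E(x_i(o_i+\cdot))$. For $t<0$ the nodes follow $\dot x_i=f(x_i)$.
\end{definition}

A local rule may use timers and unlimited memory. It is not told the starting times of the other nodes, their events, or the time at which the coupling begins. We consider only rules for which (\ref{net}) has a unique solution. The rules constructed below fix their events a constant time in advance, so for them the solution is obtained step by step.

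Let $x$ be the stacked state, $F(x)=(f(x_i))_i$ and $A(k)=cL(k)\otimes\Gamma$. Put $z_i=x_i-x_0$ and $\hat z_i=\hat x_i-\hat x_0$. Since the rows of $L(k)$ sum to zero, (\ref{net}) reads
\begin{equation}\label{net2}
\dot x=F(x)-A(\sigma_t)\hat x+d=F(x)-A(\sigma_t)x-A(\sigma_t)e+d,\qquad e=\hat z-z .
\end{equation}

\begin{assumption}\label{as1}
$f$ is globally Lipschitz. We fix $\Lambda\ge1$ that bounds its Lipschitz constant and all $|A(k)|$.
\end{assumption}

\begin{assumption}\label{as2}
There are $M\ge1$ and $\gamma>0$ such that the continuous network $\dot x=F(x)-A(\sigma_t)x$ satisfies $(\E|z(t)|^2)^{1/2}\le Me^{-\gamma t}|z(0)|$ for all initial states and modes.
\end{assumption}

Our goal is the following estimate for (\ref{net}), with a prescribed $\gamma'\in(0,\gamma)$:
\begin{equation}\label{goal}
(\E|z(t)|^2)^{1/2}\le M'\big(e^{-\gamma't}|z(0)|+\bar d\big),\qquad t\ge0 .
\end{equation}

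The error $e$ will not be small compared with $z$. It contains short pulses that arise when one node has fired and another has not. Only its integrals over intervals will be small. The first lemma shows that Markovian switching cannot resonate with such a signal, at any speed.

\begin{lemma}\label{lem-markov}
Let $g:\{1,\dots,N\}\to[-1,1]$, and let $y$ be a bounded $\cF_t$-measurable real function on $J=[t,t+\tau]$. Suppose $\int_J|y|\le Y_1$, and $|\int_Iy|\le Y_2$ for all intervals $I\subset J$. Then, for every $\omega$,
\[
\E\Big[\Big(\int_Jg(\sigma_{t'})y(t')\,dt'\Big)^2\,\Big|\,\cF_t\Big]\le2(1+V_Q)Y_1Y_2 .
\]
\end{lemma}
\begin{proof}
By the Markov property, the left side equals
\[
2\int_Jy(t')\,\E\Big[g(\sigma_{t'})\int_{t'}^{t+\tau}\big(e^{\omega(t''-t')Q}g\big)(\sigma_{t'})\,y(t'')\,dt''\,\Big|\,\cF_t\Big]dt' .
\]
For each mode $k$, the function $t''\mapsto(e^{\omega(t''-t')Q}g)(k)$ is bounded by $1$ and has total variation at most $V_Q$. Integration by parts bounds the inner integral by $(1+V_Q)Y_2$.
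\end{proof}

From now on $\tau\in(0,1/10]$ is a small parameter. The letter $C$ denotes constants that may change from line to line. They do not depend on $\tau$, $\omega$, $\bar d$, the time or the solution. Define
\[
u(t)=f(x_0(t)),\qquad Z(t)=\bar d+\sup_{t'\le t}e^{(t'-t)/\tau}|z(t')| .
\]
Before time $0$, both $|z|$ and $|\dot x|$ grow backward at most like $e^{\Lambda|t|}$. Hence $Z(0)=\bar d+|z(0)|$ when $\Lambda\tau\le1$.

\begin{lemma}\label{lem-vel}
Under Assumption \ref{as1}, let $\tau\le1/(20\Lambda)$ and let all ages be at most $\tau$. Then for $t\ge0$ and all $i$,
\[
|\dot x_i-u(t)|\le C\big(Z(t)+\tau|u(t)|\big)\quad\text{on }[t-10\tau,\,t+\tau].
\]
\end{lemma}
\begin{proof}
For $t'\le t+\tau$ put $\rho(t')=e^{(t-t')/\tau}\ge1/3$. Let $V$ be the essential supremum of $|\dot x|/\rho$ over these times, which is finite. Then $|x(t')-x(t)|\le\tau|\rho-1|V\le2\tau\rho V$, and $|\hat x(t')-x(t')|\le3\tau\rho V$ for $t'\ge0$. So the current and held states entering the equations at time $t'$ lie within $|z(t)|+5\tau\rho V$ of $x_0(t)$. Since $A(k)$ annihilates $(x_0(t),\dots,x_0(t))$,
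\begin{equation}\label{vel}
|\dot x_i(t')-u(t)|\le2\Lambda\big(Z(t)+5\tau\rho(t')V\big).
\end{equation}
Dividing by $\rho$ gives $V\le3|u(t)|+6\Lambda Z(t)+10\Lambda\tau V$, so $V\le C(|u(t)|+Z(t))$. Insert this in (\ref{vel}) and use $\rho\le e^{10}$.
\end{proof}

The next lemma reduces stability to a statement about ages.

\begin{lemma}\label{lem-crit}
Let Assumptions \ref{as1} and \ref{as2} hold, and fix $\gamma'\in(0,\gamma)$ and $B>0$. There are $\tau_0$ and $M'$, depending only on $m,n,\Lambda,Q,M,\gamma,\gamma',B$, such that for $\tau\le\tau_0$ the following conditions imply (\ref{goal}).
\begin{itemize}
\item[(a)] All inter-event times are at most $2\tau^2$.
\item[(b)] The events up to time $t+\tau$ are determined by the states up to time $t$.
\item[(c)] Whenever $t\ge0$ and $Z(t)<\tau|u(t)|$, we have, for all $i$ and all intervals $I\subset J=[t,t+\tau]$,
\[
\int_J|a_i-a_0|\le\frac{B\tau Z(t)}{|u(t)|},\qquad
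\Big|\int_I(a_i-a_0)\Big|\le\frac{B\tau^2Z(t)}{|u(t)|}.
\]
\end{itemize}
If moreover $\bar d=0$, then $z(t)\to0$ almost surely.
\end{lemma}
\begin{proof}
\emph{Step 1: an interval of length $\tau$.} Fix $t\ge0$ and write $Z=Z(t)$, $u=u(t)$. We claim that $e=e'+e''$ on $J$, where $e'$ is $\cF_t$-measurable and
\begin{equation}\label{cell}
\int_J|e'|\le C\tau Z,\qquad\sup_{I\subset J}\Big|\int_Ie'\Big|\le C\tau^2Z,\qquad
\int_J|e''|\le C\tau^2Z,\qquad\int_J|\dot z|\le C\tau Z .
\end{equation}
We use throughout that $|\dot z|\le C(|z|+|\hat z|+\bar d)$.

Suppose $Z\ge\tau|u|$. By Lemma \ref{lem-vel} all speeds are at most $CZ/\tau$. By (a), $|e|\le C\tau Z$ on $J$. Take $e'=0$. The last bound in (\ref{cell}) follows from Gronwall's inequality.

Suppose $Z<\tau|u|$. For $t'\in J$, with the ages evaluated at $t'$,
\begin{equation}\label{split}
e_i(t')=\big[z_i(t'-a_i)-z_i(t')\big]+\big[x_0(t'-a_i)-x_0(t'-a_0)\big].
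\end{equation}
Put $e_i'=(a_0-a_i)u$. It is $\cF_t$-measurable by (b), and it satisfies the first two bounds in (\ref{cell}) by (c). Lemma \ref{lem-vel} gives $|\dot x_0-u|\le C\tau|u|$, so the second bracket in (\ref{split}) differs from $e_i'$ by at most $C\tau|e_i'|$.

Let $Z^+$ be the maximum of $|z|$ on $[t-\tau,t+\tau]$. By (\ref{split}), $\int_J|\dot z|\le C\tau(Z^++Z)$. Hence $Z^+\le3Z+C\tau(Z^++Z)$, and $Z^+\le CZ$ for small $\tau$. This proves the last bound in (\ref{cell}). The first bracket in (\ref{split}) is therefore at most $C\tau Z$ for $t'\ge t+2\tau^2$, and at most $CZ$ on the rest of $J$. Its integral is at most $C\tau^2Z$, and (\ref{cell}) follows.

In both cases (\ref{cell}) implies
\begin{equation}\label{growth}
Z(t')\le(1+C\tau)Z(t),\qquad t'\in J .
\end{equation}

\emph{Step 2: an interval of fixed length.} Choose $T$ with $Me^{-\gamma T}\le\frac12e^{-\gamma'T}$. Let $t_0\ge0$ and $t_1=t_0+T$, and write $\|\cdot\|$ for the $L^2$ norm conditional on $\cF_{t_0}$. By (\ref{growth}), $Z\le CZ(t_0)$ on $[t_0,t_1]$.

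Cut $[t_0,t_1]$ into intervals of length $\tau$. On each of them, (\ref{cell}) and Lemma \ref{lem-markov}, applied to the entries of $A/\Lambda$, give
$\|\int_JA(\sigma)e\|\le C\tau^{3/2}Z(t_0)$. An incomplete interval contributes at most $C\tau Z(t_0)$ on every sample path. There are at most $T/\tau$ complete intervals, so Minkowski's inequality gives
\[
\Big\|\sup_{t_0\le t\le t_1}\Big|\int_{t_0}^tA(\sigma)e\Big|\,\Big\|\le C\tau^{1/2}Z(t_0).
\]
Let $x^c$ solve the continuous network with $x^c(t_0)=x(t_0)$ and the same switching signal, and let $z^c$ be its error. By (\ref{net2}) and Gronwall's inequality,
\[
\Big\|\sup_{[t_0,t_1]}|x-x^c|\Big\|\le C\tau^{1/2}Z(t_0)+C\bar d .
\]
Since $|\dot z^c|\le3\Lambda|z^c|$ and $3\Lambda\tau\le1$, we have $e^{(t-t_1)/\tau}|z^c(t)|\le|z^c(t_1)|$ on $[t_0,t_1]$. Therefore
\[
Z(t_1)\le\bar d+e^{-T/\tau}Z(t_0)+|z^c(t_1)|+2\sup_{[t_0,t_1]}|x-x^c| .
\]
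By Assumption \ref{as2}, for small $\tau$,
\[
\|Z(t_1)\|\le\big(Me^{-\gamma T}+C\tau^{1/2}\big)Z(t_0)+C\bar d\le e^{-\gamma'T}Z(t_0)+C\bar d .
\]
Iterate over $t_0=0,T,2T,\dots$ and use (\ref{growth}) in between. This gives (\ref{goal}). If $\bar d=0$, then $\sum_k\E Z(kT)^2<\infty$, which gives almost sure convergence.
\end{proof}

Finally, let $\varphi_t$ be the flow of $f$.

\begin{definition}\label{def-section}
A compact set $\cK$ with $\varphi_t\cK=\cK$ for all $t$ has a \emph{global cross-section} if there is a continuous map $\Phi:\cK\to\R/\Z$ whose real lift along every orbit is strictly increasing.
\end{definition}

This is the classical notion \cite{Schwartzman}. The section is $\Phi^{-1}(0)$. Conversely, a section gives such a $\Phi$ by linear interpolation between successive returns.

\section{Stability of event-triggered algorithms}\label{sec-main}
\subsection{A rule for all trajectories}
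A node will broadcast periodically and restart its period at certain reset times. These are derived from the instants at which a coordinate passes a dyadic level whose spacing matches the current speed. As the direction and the speed change, different coordinates and levels must take over. The weights below make these changes continuous.

In the next three paragraphs $\tau$ is the unit of time. A signal $y$ is \emph{$(u,\kappa)$-straight} on an interval if $u\ne0$ and
\[
|y(t)-y(t')-(t-t')u|\le\kappa|u|\,|t-t'|
\]
for all $t,t'$ in it. For a dyadic rational $\xi\neq0$, let $b(\xi)$ be the largest $2^k$, $k\in\Z$, with $\xi\in2^k\Z$. Put $b(0)=\infty$, and $b(\xi)=0$ for all other real $\xi$. Let $\eta_l=100^{-l}$ and $\eta=\eta_n$.

\emph{Markers.} For a time $\theta$ at least one unit after the start, put $v=y(\theta)-y(\theta-1)$. A pair $(\theta,l)$, $1\le l\le n$, is a marker if $y$ is $(v,1/4)$-straight on $[\theta-1,\theta]$ and the number
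\begin{equation}\label{mu}
\mu=\min\Big\{\sat\Big(\frac{4|v^l|}{|v|}-2\Big),\ \sat\Big(\frac{b(y^l(\theta))}{\eta_l|v|}-1\Big)\Big\}
\end{equation}
is positive.

\emph{Weights.} A marker gives way to nearby markers of lower coordinate index. Its weight $w$ is defined by
\begin{equation}\label{nu}
\nu=\min\Big\{\mu,\ \min_{(\theta',l'):\,l'<l}\Big(1-\mu'+\frac{|\theta-\theta'|}{\eta}\Big)\Big\},\qquad w=\sat(3\nu-2),
\end{equation}
where $(\theta',l')$ runs over markers and $\mu'$ is the corresponding value of (\ref{mu}). Only markers within distance $\eta$ matter.

\emph{Resets.} List the markers of positive weight in order of time, with times $\theta_j$ and weights $w_j$. This is possible by Lemma \ref{lem-count} below. If $[\theta_j-1,\theta_j]$ contains a marker of weight $1$, define
\begin{equation}\label{rec}
\lambda_j=w_j\theta_j+(1-w_j)\lambda_{j-1},
\end{equation}
starting the recursion at the latest such marker, and call $\lambda_j+3$ a \emph{reset time}. Other markers produce no reset. Note that $\theta_j-1\le\lambda_j\le\theta_j$. As $w_j\to0$, a reset merges with its predecessor instead of disappearing abruptly.

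In the original time units, the rule is
\begin{equation}\label{rule1}
t^i_{k+1}=\min\big\{t_k^i+\tau^2,\ \text{the first reset time of $x_i$ after $t_k^i$}\big\}.
\end{equation}
It depends only on $n$ and $\tau$.

\begin{theorem}\label{thm1}
\begin{enumerate}
\item On every continuous signal, rule (\ref{rule1}) produces at most
\[
1+\ell/\tau^2+(10^{2n+1}+1)(1+\ell/\tau)
\]
events in any interval of length $\ell$. In particular, no node has Zeno behavior.
\item Let Assumptions \ref{as1} and \ref{as2} hold, and let $0<\gamma'<\gamma$. There are $\tau_0>0$ and $M'$, depending only on $m,n,\Lambda,Q,M,\gamma,\gamma'$, with the following property. For $\tau\le\tau_0$, network (\ref{net}) under rule (\ref{rule1}) satisfies (\ref{goal}) for all initial states, initial modes and starting times. If $\bar d=0$, then also $z(t)\to0$ almost surely.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas about the rule alone.

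\begin{lemma}\label{lem-count}
Measure time in units of $\tau$. For every continuous signal, two markers with the same index $l$ are at least $\eta_l/3$ apart, and two markers with $\nu>3/5$ are at least $\eta/5$ apart.
\end{lemma}
\begin{proof}
Let $(\theta',l)$ and $(\theta,l)$ be markers with $0<\theta-\theta'<1$ and with vectors $v'$ and $v$. Both straightness conditions hold on $[\theta-1,\theta']$, so $\frac34|v|\le\frac54|v'|$. Since $|v^l|>|v|/2$, the coordinate $y^l$ is strictly monotone on $[\theta-1,\theta]$. Thus $y^l(\theta)$ and $y^l(\theta')$ are distinct multiples of the smaller of their two $b$-values. By (\ref{mu}),
\[
\tfrac54|v|(\theta-\theta')\ge|y^l(\theta)-y^l(\theta')|\ge\eta_l\min\{|v|,|v'|\}\ge\tfrac35\eta_l|v| .
\]
This proves the first claim, and the second for equal indices. If $l'<l$ and both markers have $\nu>3/5$, then $\mu'>3/5$ and $1-\mu'+|\theta-\theta'|/\eta>3/5$. Hence $|\theta-\theta'|>\eta/5$.
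\end{proof}

\begin{lemma}\label{lem-pair}
Let $y$ and $\tilde y$ be $(u,1/100)$-straight on $[t-10\tau,t]$, with $|y-\tilde y|\le r$ there. Apply rule (\ref{rule1}) to each, from any starting times not later than $t-10\tau$. Then their ages satisfy
\[
\int_J|a-\tilde a|\le\frac{K\tau r}{|u|},\qquad\Big|\int_I(a-\tilde a)\Big|\le\frac{K\tau^2r}{|u|}
\]
for all intervals $I\subset J=[t,t+\tau]$, where $K$ depends only on $n$.
\end{lemma}
\begin{proof}
Take $t=0$ and use $\tau$ as the unit of time. We keep the name $u$ for the rescaled velocity. The timer period becomes $h=\tau\le1$. With $\delta=r/|u|$, we must show
\begin{equation}\label{pair}
\int_0^1|a-\tilde a|\le K\delta,\qquad\Big|\int_I(a-\tilde a)\Big|\le Kh\delta .
\end{equation}
Here and below $K$ denotes constants depending only on $n$. Since $|a-\tilde a|\le h$, we may assume that $\delta$ is smaller than any given constant depending on $n$. For $\theta\in[-9,0]$ both signals have $|v-u|\le|u|/100$, and both pass the straightness test in the definition of a marker.

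\emph{Step 1: for each signal, every open unit interval in $[-9,0]$ contains a marker of weight $1$.} Choose $l$ with $|u^l|=|u|$, and a power of two $b\in[3\eta_l|u|,6\eta_l|u|)$. In the given interval, the $l$-th coordinate meets $b\Z$ at least $0.99/(6\eta_l)-1>1/(8\eta_l)$ times. These times are more than $2\eta$ apart, and each is a marker with $\mu=1$. By Lemma \ref{lem-count}, at most $\sum_{l'<l}4/\eta_{l'}<1/(20\eta_l)$ markers of lower index lie within $\eta$ of the interval. Each of them is within $\eta$ of at most one of our times. So one of our times has $\nu=1$.

\emph{Step 2: matching the markers.} Call $(l,\xi)$ a candidate if $|u^l|\ge|u|/3$ and $b(\xi)\ge\eta_l|u|/2$. Every marker of either signal in $[-9,0]$ is the passage of the $l$-th coordinate through $\xi$ for some candidate. For these $l$, both signals are monotone in the $l$-th coordinate, with speed between $|u|/4$ and $2|u|$. Hence at most $K$ candidates are passed during $[-10,0]$, each once. A candidate passed by one signal in $[-8.5,-1/4]$ is passed by the other within time $4\delta$, and the two vectors $v$ differ by at most $3r$.

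Apply (\ref{mu}) and (\ref{nu}) to all passages of candidates. A passage with $\mu=0$ has weight $0$ and changes no other weight. For a fixed candidate, $\mu$ is Lipschitz in $v$ with constant $K/|u|$ in the range $|v-u|\le|u|/100$. For the second term of (\ref{mu}), this holds because the term is constant unless $b(\xi)\le2\eta_l|v|$. Consequently, for candidates that $y$ passes in $[-8,-1/2]$, the values of $\mu$, $\nu$ and $w$ for the two signals differ by at most $K\delta$.

Keep those candidates that have positive weight for at least one signal. For small $\delta$ they have $\nu>3/5$ for both. By Lemma \ref{lem-count} they are $\eta/5$ apart, so both signals pass them in the same order. Denote their times and weights by $\theta_j,w_j$ and $\tilde\theta_j,\tilde w_j$.

\emph{Step 3: matching the resets.} Inserting a term of weight $0$ in (\ref{rec}) only repeats a value of $\lambda$. So we may use the common list for both signals. For $\theta_j\ge-6$, Step 1 shows that both recursions are defined and that $0\le\tilde\theta_j-\tilde\lambda_{j-1}\le1$. Subtracting the recursions gives
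\[
\lambda_j-\tilde\lambda_j=w_j(\theta_j-\tilde\theta_j)+(w_j-\tilde w_j)(\tilde\theta_j-\tilde\lambda_{j-1})+(1-w_j)(\lambda_{j-1}-\tilde\lambda_{j-1}).
\]
The first two terms are at most $K\delta$ in absolute value, and the third vanishes when $w_j=1$. By Step 1, an index with weight $1$ is reached by going back less than one time unit, hence at most $K$ steps. Therefore
\begin{equation}\label{match}
|\lambda_j-\tilde\lambda_j|\le K\delta\qquad\text{whenever }-5\le\theta_j\le-1/2 .
\end{equation}

\emph{Step 4: the ages.} Each signal has a reset in $(-1,0)$, which comes from a marker of weight $1$ in $(-4,-3)$. Markers after $-1$ give resets after $1$. So (\ref{match}) covers all resets that affect the ages on $[0,1]$. Remove from $[0,1]$ the intervals with endpoints $\lambda_j+3$ and $\tilde\lambda_j+3$. Their total length is at most $K\delta$, so they contribute at most $Kh\delta$ to either integral in (\ref{pair}).

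What remains is a union of at most $K$ intervals. On each of them the last reset has the same index $j$ for both signals, and
\[
a(t')-\tilde a(t')=\psi(t'-\lambda_j-3)-\psi(t'-\tilde\lambda_j-3),\qquad\psi(t')=t'\bmod h .
\]
The function $\psi$ takes values in $[0,h)$, and its variation on an interval of length at most $1$ is at most $3$. For such an interval $I'$ and any shift $D$ it follows that
\[
\int_{I'}|\psi(\cdot+D)-\psi|\le3|D|,\qquad\Big|\int_{I'}(\psi(\cdot+D)-\psi)\Big|\le h|D| .
\]
Together with (\ref{match}), this proves (\ref{pair}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Events that are not resets are at least $\tau^2$ apart. The resets in an interval of length $\tau$ come from markers of positive weight in an interval of length $2\tau$. By Lemma \ref{lem-count} there are at most $10/\eta+1$ of these. This proves part 1.

For part 2 we check the conditions of Lemma \ref{lem-crit}. Condition (a) is immediate. A reset at a time at most $t+\tau$ comes from a marker at a time at most $t-\tau$, and the weights up to that marker are known at time $t$. This gives (b). If $Z(t)<\tau|u(t)|$ and $\tau$ is small, Lemma \ref{lem-vel} shows that every $x_i$ is $(u(t),1/100)$-straight on $[t-10\tau,t]$. On this interval $|x_i-x_0|\le e^{10}Z(t)$. Lemma \ref{lem-pair} gives (c) with $B=e^{10}K$.
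\end{proof}

\begin{remark}
Nothing is assumed about the common trajectory. It may be constant, periodic, chaotic or unbounded, and it may come arbitrarily close to equilibria. Where it moves slowly compared with the error, the timer alone is accurate enough. Where it moves faster, the resets align the timers. These are the two cases of Step 1 in Lemma \ref{lem-crit}.
\end{remark}

\begin{remark}
In \cite{Han16} a pinned node samples the target at its own event times, so its pinning term contains $z_i(t-a_i)$ in place of $\hat z_i$. Theorem \ref{thm1} holds for that model too. The proof of Lemma \ref{lem-vel} uses only that all samples have age at most $\tau$, and the error of this pinning term is the first bracket of (\ref{split}), which has already been estimated.
\end{remark}

We now specialize to fast switching. For a pinned network, let $H(k)$ be $L(k)$ without row and column $0$, and let $\bar H=\sum_k\pi_kH(k)$. For a positive definite $G$ and $\beta>0$, the class ${\rm QUAD}(G,\alpha\Gamma,\beta)$ consists of the maps with
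\[
(p-q)^\top G\,[f(p)-f(q)-\alpha\Gamma(p-q)]\le-\beta(p-q)^\top G(p-q)\qquad\text{for all }p,q .
\]

\begin{corollary}\label{cor1}
Let the network be pinned, let Assumption \ref{as1} hold, and let $f\in{\rm QUAD}(G,\alpha\Gamma,\beta)$. Suppose that $\{P(\alpha I_m-c\bar H)\otimes G\Gamma\}^s$ is negative semi-definite for a positive diagonal matrix $P$. Then there are $\omega_0$, $\tau$ and $M'$ such that rule (\ref{rule1}) gives (\ref{goal}) with $\gamma'=\beta/4$, for every target and every $\omega\ge\omega_0$.
\end{corollary}
\begin{proof}
Stability of the continuous network under fast switching is known \cite{Han14}. We need constants that are uniform in $\omega$, and obtain them by the standard perturbed Lyapunov function argument. Drop the component $z_0=0$ and put $W=z^\top(P\otimes G)z$. Along the continuous network,
\[
\dot W\le-2\beta W+z^\top R(\sigma_t)z,\qquad R(k)=2c\{P(\bar H-H(k))\otimes G\Gamma\}^s .
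\]
Since $\sum_k\pi_kR(k)=0$, there are symmetric matrices $U(k)$ with $\sum_jq_{kj}U(j)=-R(k)$. Let $W_\omega=W+\omega^{-1}z^\top U(\sigma_t)z$. The generator applied to $W_\omega$ is at most $-2\beta W+CW/\omega$. For large $\omega$ we have $W/2\le W_\omega\le3W/2$, and this bound is at most $-\beta W_\omega$. By Dynkin's formula, Assumption \ref{as2} holds with $\gamma=\beta/2$ and one $M$ for all large $\omega$. Apply Theorem \ref{thm1}.
\end{proof}

\subsection{When a dwell time is possible}
Rule (\ref{rule1}) bounds the number of events in every interval, but two of its events can be arbitrarily close. We now decide when this can be avoided.

Let the network be pinned, let $\bar d=0$, and let $\cK$ be a compact invariant set without equilibria. We say that the rules of the nodes have a \emph{dwell time on $\cK$} if there are $0<h_1\le h_2<\infty$ such that all inter-event times of all solutions with $s(0)\in\cK$ lie in $[h_1,h_2]$, and $h_2$ is smaller than the period of every closed orbit in $\cK$. The last condition ensures that each event of the target changes its held value. It holds whenever $h_2<2\pi/L_f$, where $L_f$ is the Euclidean Lipschitz constant of $f$, since no closed orbit has a period below $2\pi/L_f$ \cite{Yorke}.

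\begin{theorem}\label{thm2}
In this setting, let Assumptions \ref{as1} and \ref{as2} hold. Suppose that $\Gamma$ is invertible and that every node is reachable from node $0$ in the union of the graphs. The following are equivalent.
\begin{itemize}
\item[(i)] $\cK$ has a global cross-section.
\item[(ii)] For every $\gamma'\in(0,\gamma)$ there is a local rule, common to all nodes and with a dwell time on $\cK$, such that (\ref{goal}) holds with one $M'$ for all solutions with $s(0)\in\cK$.
\item[(iii)] There are local rules, possibly different at different nodes, with a dwell time on $\cK$, such that
\[
\sup_{0\le t\le1}\E|z(t)|^2\to0\qquad\text{as }|z(0)|\to0\text{ and }\max_io_i\to-\infty,
\]
uniformly in $s(0)\in\cK$.
\end{itemize}
The rule in (ii) can be chosen to depend on $\omega$ only through $M$ and $\gamma$.
\end{theorem}

Condition (iii) is a weak form of stability. It asks only that nodes which start close together, after an arbitrarily long warm-up, stay close for one unit of time.

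\begin{proof}
It is clear that (ii) implies (iii).

\emph{(iii) implies (i).} For $p\in\cK$, let $E_i(p,o)$ be the event set that the rule of node $i$ produces on the signal $t\mapsto\varphi_tp$ when started at time $o$. Its gaps lie in $[h_1,h_2]$, because every initial part of this signal is, after a time shift, part of the past of a solution. Give the closed subsets of $\R$ the topology of local Hausdorff convergence, which is compact and metrizable. Let $\cL_i(p)$ be the set of all limits of $E_i(p_k,o_k)$ with $p_k\in\cK$, $p_k\to p$ and $o_k\to-\infty$. It is nonempty. Its elements are unbounded in both directions and have gaps in $[h_1,h_2]$. The map $\cL_i$ has a closed graph, by a diagonal argument, and
\begin{equation}\label{equiv}
\cL_i(\varphi_tp)=\cL_i(p)-t .
\end{equation}

We claim that $E=E'$ whenever $E\in\cL_0(p)$ and $E'\in\cL_1(p)$. Suppose not. Using (\ref{equiv}), move the origin to just after a point that belongs to only one of the two sets. Then $0\notin E\cup E'$, and the largest negative points $t_-$ of $E$ and $t_-'$ of $E'$ are different. Both lie in $[-h_2,0)$. By the choice of $h_2$, the three points
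\[
p,\qquad q=\varphi_{t_-}p,\qquad q'=\varphi_{t'_-}p
\]
are distinct.

Let $(p_k,o_k)$ and $(p_k',o_k')$ be sequences that produce $E$ and $E'$. Give the target the initial state $p_k$ and the starting time $o_k$. Give all other nodes $p_k'$ and $o_k'$. By (iii),
\begin{equation}\label{small}
\E\int_0^1|z|^2\,dt\to0\qquad(k\to\infty).
\end{equation}
By Gronwall's inequality, all speeds on $[0,1]$ are bounded by a constant independent of $k$ and of the switching signal.

Fix a small $t_*<\min\{1,h_1\}$. For large $k$, the target has no event in $[0,t_*]$, and its held value tends to $q$. The held value of node $1$ at time $0$ tends to $q'$, by causality. If node $1$ fires during $(0,t_*]$, its new held value is within $Ct_*+o(1)$ of $p$. In either case it stays away from $q$. Hence there is $b_0>0$ such that $|\hat z|\ge b_0$ on $[0,t_*]$, for all large $k$ and all switching signals.

The kernel of $\sum_jL(j)$ consists of the constant vectors, by reachability, and $\Gamma$ is invertible. So there is $b_1>0$ such that $|\hat z|\ge b_0$ implies $\max_j|A(j)\hat z|\ge b_1$. Divide $[0,t_*]$ into $m+1$ equal blocks, and each block into $N$ equal slots. Let $\Omega_0$ be the event that, in every block and for every $j$, the chain is in mode $j$ throughout the middle third of slot $j$. By irreducibility $\Omega_0$ has positive probability, and it does not depend on $k$.

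Each of the nodes $1,\dots,m$ has at most one event in $[0,t_*]$, so $\hat z$ is constant in the interior of some block. On $\Omega_0$ there is therefore an interval of length $t_{**}=t_*/(3N(m+1))$ on which $A(\sigma_t)\hat z$ is a constant vector of norm at least $b_1$. Integrating
$\dot z_i=f(x_i)-f(s)-(A(\sigma_t)\hat z)_i$ over this interval gives
\[
b_1t_{**}\le(2+\Lambda)\sup_{[0,1]}|z| .
\]
Since the speeds are bounded, $\int_0^1|z|^2$ is bounded below on $\Omega_0$ by a positive constant independent of $k$. This contradicts (\ref{small}) and proves the claim.

By the claim, $\cL_0(p)$ has exactly one element $E(p)$. The map $p\mapsto E(p)$ has a closed graph and takes values in a compact space, so it is continuous. Let $t_-\le0<t_+$ be consecutive points of $E(p)$, and put
\[
\Phi(p)=\frac{-t_-}{t_+-t_-}\bmod1 .
\]
Because all gaps lie in $[h_1,h_2]$, the map $\Phi$ is continuous, also at points where $0\in E(p)$. By (\ref{equiv}) it increases strictly along orbits. This is (i).

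\emph{(i) implies (ii).} We first make $\Phi$ smooth. Its increment along an orbit in unit time has a positive minimum on $\cK$. Approximate $e^{2\pi\mathrm i\Phi}$ uniformly on $\cK$ by a smooth function on $\R^n$, and take its argument. This gives a smooth circle-valued map $\Phi_0$ near $\cK$. If the approximation is close, the lifted increment $\Delta(t,p)$ of $\Phi_0$ along $\varphi_{[0,t]}p$ satisfies $\Delta(1,p)\ge c_0>0$ near $\cK$. The map
\[
p\mapsto\Phi_0(p)+\int_0^1\Delta(t,p)\,dt
\]
is locally Lipschitz, and its derivative along the flow is $\Delta(1,p)$. Mollify the integral term. Since its gradient is locally bounded and $f$ is continuous, the derivative along the flow stays positive. We may therefore assume that $\Phi$ is smooth on a neighborhood $U$ of $\cK$, with $2c_1\le d\Phi(f)\le c_2/2$ on $\cK$ for some $c_1,c_2>0$.

Put $N_1=\lceil1/(c_1\tau)\rceil$, $N_2=\lceil1/\tau\rceil$, $c_3=c_1/(2c_2)$ and $h_1=c_3\tau^2/2$. A \emph{passage} of a signal $y$ is a time $\theta$ with $y(\theta)\in U$ and $N_1\Phi(y(\theta))=0$ in $\R/\Z$. For consecutive passages $\theta<\theta'$ with $c_3\tau\le\theta'-\theta\le\tau$, the times
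\[
3\tau+\theta+\frac j{N_2}(\theta'-\theta),\qquad j=0,\dots,N_2-1,
\]
are called \emph{scheduled}. They form a locally finite set. The rule is
\begin{equation}\label{rule2}
t^i_{k+1}=\min\big\{t_k^i+2\tau^2,\ \text{the first scheduled time of $x_i$ in }[t_k^i+h_1,\infty)\big\}.
\end{equation}
On every signal the inter-event times lie in $[h_1,2\tau^2]$. So for small $\tau$ the rule has a dwell time on $\cK$ and satisfies condition (a) of Lemma \ref{lem-crit}. A scheduled time is known at least $2\tau$ in advance, which gives (b).

To check (c), let $Z=Z(t)<\tau|u(t)|$. Since $s(t)\in\cK$, the number $|u(t)|$ lies between two positive constants. By Lemma \ref{lem-vel}, on $[t-10\tau,t]$ every $x_i$ is within $C\tau$ of $s(t)$, and every $\dot x_i$ is within $C\tau$ of $f(s(t))$. For small $\tau$, a local real branch of $\Phi$ therefore increases along each $x_i$ at a rate in $[c_1,c_2]$. Consecutive passages are then between $c_3\tau$ and $\tau$ apart, and consecutive scheduled times are between $h_1$ and $\tau^2$ apart. It follows from (\ref{rule2}) that, at most $4\tau^2$ after such a schedule begins, the events are exactly the scheduled times. This is the case on $[t-\tau,t+\tau]$.

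The passages of $x_i$ and $s$ through the same level differ by at most $C_1Z$, for a constant $C_1$. If $C_1Z\ge\tau/4$, then (c) follows from $\int_J|a_i-a_0|\le2\tau^3$. Otherwise, every level passed by $s$ in $[t-9\tau,t-\tau/4]$ is passed by $x_i$ in $[t-10\tau,t]$. The events of $s$ and $x_i$ near $J$ can then be written as $t_j$ and $t_j+D_j$, where
\[
|D_j|\le CZ,\qquad|D_{j+1}-D_j|\le CZ/N_2\le C\tau Z .
\]
For $\zeta\in[0,1]$ let $t_j(\zeta)=t_j+\zeta D_j$. The gaps $g_j(\zeta)=t_{j+1}(\zeta)-t_j(\zeta)$ lie in $(0,\tau^2]$. The derivative in $\zeta$ of the age function of these times is the signed measure
\[
\chi_\zeta=\sum_j\Big(g_j(\zeta)D_{j+1}\,\delta_{t_{j+1}(\zeta)}-D_j\,\mathbf 1_{(t_j(\zeta),\,t_{j+1}(\zeta))}\,dt'\Big),
\]
where $\delta_\theta$ is the unit mass at $\theta$. Thus $(a_i-a_0)\,dt'=\int_0^1\chi_\zeta\,d\zeta$ on $J$. The $j$-th term has total variation at most $Cg_jZ$, and its total mass is at most $Cg_j\tau Z$ in absolute value. An interval $I\subset J$ cuts at most two terms. Hence $|\chi_\zeta|(J)\le C\tau Z$ and $|\chi_\zeta(I)|\le C\tau^2Z$. This is (c). Lemma \ref{lem-crit} gives (ii), with $\tau$ depending on $\omega$ only through $M$ and $\gamma$.
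\end{proof}

\begin{remark}
The implication from (iii) to (i) does not use Assumption \ref{as2}. It allows rules that know $f$, $\cK$ and the whole network, and that have unlimited memory. It does use the absence of a common origin of time, and it does not apply to nodes that agree on a clock beforehand.
\end{remark}

The randomness of the switching entered only through Lemma \ref{lem-markov} and Assumption \ref{as2}. The next observation shows that it cannot be replaced by a condition on time averages, whichever common local rule is used.

\begin{proposition}\label{prop1}
Consider a target $s$ and one node, joined by an on-off link, with $\bar d=0$. Let both use the same local rule, and suppose that the target has at most $R$ events in any interval of length $2$. For each $\epsilon\in(0,1)$ there is a deterministic switching signal, off for a time at most $R\epsilon$ in any unit interval, for which $x_1(t)=s(t-\epsilon)$ solves (\ref{net}) with $o_1=o_0+\epsilon\le-1$.
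\end{proposition}
\begin{proof}
With these data both rules see the same signal, so $\hat x_1(t)=\hat x_0(t-\epsilon)$. This equals $\hat x_0(t)$ outside the intervals $[t_k^0,t_k^0+\epsilon)$. Switch the link off exactly on these intervals. The coupling term then vanishes identically.
\end{proof}

\section{Examples}\label{sec-ex}
The examples are analytic. We report no numerical experiments.

\emph{A chaotic neural network.} The example in \cite{Han16} has ten three-dimensional nodes with a piecewise linear, globally Lipschitz $f$, and $\Gamma=I_3$. It switches among four undirected graphs, each of which has a component without pinned nodes. Their union is connected and contains pinned nodes, so $\bar H$ is positive definite. Also $f\in{\rm QUAD}(I_3,(L_f+1)I_3,1)$. Corollary \ref{cor1} applies with $P=I_{10}$ as soon as $c\,\lambda_{\min}(\bar H)\ge L_f+1$. One value of $\tau$, and hence one bound on the event rate, gives exponential pinning to every trajectory at all sufficiently high switching speeds.

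\emph{One harmonic oscillator per node.} Let $f(x)=(x^2,-x^1)$ and $\Gamma=I_2$, and let a single node be permanently pinned to the target. Assumption \ref{as2} holds for every $c>0$. On an annulus centered at the origin, the clockwise polar angle divided by $2\pi$ is a map $\Phi$ as in Definition \ref{def-section}. Rule (\ref{rule2}) gives exponential pinning with a dwell time for all targets in the annulus.

\emph{Two harmonic oscillators per node.} Keep the same network, but let $f(x)=(x^2,-x^1,x^4,-x^3)$ and $\Gamma=I_4$. Assumption \ref{as2} again holds for every $c>0$. Let $\cK$ be the Euclidean unit sphere in $\R^4$, which is invariant and contains no equilibrium. It is simply connected, so every continuous $\Phi:\cK\to\R/\Z$ lifts to a real function on $\cK$. This function cannot increase along the orbit through a point where it is maximal. Hence $\cK$ has no global cross-section.

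All orbits in $\cK$ have period $2\pi$. By Theorem \ref{thm2}, no local rules with inter-event times in a compact subinterval of $(0,2\pi)$ are stable on $\cK$ in the sense of (iii), for any coupling strength. Yet each single orbit has a cross-section, and rule (\ref{rule1}) with small $\tau$ pins the node to every target at a bounded event rate. That rule must therefore have arbitrarily short inter-event times on solutions with target in $\cK$.

\section{Conclusions}\label{sec-con}
For identical autonomous Lipschitz nodes, held broadcasts and purely local triggers suffice to preserve global mean square exponential synchronization under Markovian switching. The event rate is bounded, and it need not grow with the switching speed. A positive dwell time is a stronger requirement: in the setting of Theorem \ref{thm2} it is equivalent to the existence of a global cross-section. Our constants are far from optimal and grow exponentially with the node dimension, so Theorem \ref{thm1} settles what is possible but does not give a practical tuning. Transmission delays, unequal timer rates and time-dependent node dynamics are not treated.

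\begin{thebibliography}{99}
\bibitem{Chen07} T. Chen, X. Liu and W. Lu, ``Pinning complex networks by a single controller,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 54, 2007.
\bibitem{Stilwell} D. J. Stilwell, E. M. Bollt and D. G. Roberson, ``Sufficient conditions for fast switching synchronization in time-varying network topologies,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol. 5, 2006.
\bibitem{Han14} Y. Han, W. Lu, Z. Li and T. Chen, ``Pinning dynamic systems of networks with Markovian switching couplings and controller-node set,'' arXiv:1404.6793, 2014.
\bibitem{Astrom} K. J. \AA str\"om and B. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. 41st IEEE Conf. Decision and Control}, 2002.
\bibitem{Dimarogonas} D. V. Dimarogonas, E. Frazzoli and K. H. Johansson, ``Distributed event-triggered control for multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
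\bibitem{Nowzari} C. Nowzari, E. Garcia and J. Cort\'es, ``Event-triggered communication and control of networked systems for multi-agent consensus,'' \emph{Automatica}, vol. 105, 2019.
\bibitem{Han16} Y. Han, W. Lu and T. Chen, ``Event-triggered stabilization of coupled dynamical systems with fast Markovian switching,'' arXiv:1609.09605, 2016.
\bibitem{Seyboth} G. S. Seyboth, D. V. Dimarogonas and K. H. Johansson, ``Event-based broadcasting for multi-agent average consensus,'' \emph{Automatica}, vol. 49, 2013.
\bibitem{Ceragioli} F. Ceragioli, C. De Persis and P. Frasca, ``Discontinuities and hysteresis in quantized average consensus,'' \emph{Automatica}, vol. 47, 2011.
\bibitem{Gkesoulis} A. K. Gkesoulis, H. E. Psillakis, G. C. Karras and C. P. Bechlioulis, ``Prescribed performance leader-following consensus with event-based broadcasting,'' arXiv:2608.04743, 2026.
\bibitem{Liu} T. Liu, M. Cao, C. De Persis and J. M. Hendrickx, ``Distributed event-triggered control for asymptotic synchronization of dynamical networks,'' arXiv:1508.04606, 2015.
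\bibitem{Lu15} W. Lu, Y. Han and T. Chen, ``Pinning networks of coupled dynamical systems with Markovian switching couplings and event-triggered diffusions,'' arXiv:1502.00371, 2015.
\bibitem{DePersis} C. De Persis and R. Postoyan, ``A Lyapunov redesign of coordination algorithms for cyberphysical systems,'' arXiv:1404.0576, 2014.
\bibitem{Proskurnikov} A. V. Proskurnikov and M. Cao, ``Synchronization of pulse-coupled oscillators and clocks under minimal connectivity assumptions,'' arXiv:1510.02338, 2015.
\bibitem{Burden} S. A. Burden, S. S. Sastry, D. E. Koditschek and S. Revzen, ``Event-selected vector field discontinuities yield piecewise-differentiable flows,'' arXiv:1407.1775, 2014.
\bibitem{Borgers} D. P. Borgers and W. P. M. H. Heemels, ``Event-separation properties of event-triggered control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 59, 2014.
\bibitem{LBFS} A. Muthitacharoen, B. Chen and D. Mazi\`eres, ``A low-bandwidth network file system,'' in \emph{Proc. 18th ACM Symp. Operating Systems Principles}, 2001.
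\bibitem{GLT} Y. Gutman, E. Lindenstrauss and M. Tsukamoto, ``Mean dimension of $\mathbb Z^k$-actions,'' \emph{Geom. Funct. Anal.}, vol. 26, 2016.
\bibitem{Schwartzman} S. Schwartzman, ``Asymptotic cycles,'' \emph{Ann. of Math.}, vol. 66, 1957.
\bibitem{Yorke} J. A. Yorke, ``Periods of periodic solutions and the Lipschitz constant,'' \emph{Proc. Amer. Math. Soc.}, vol. 22, 1969.
\end{thebibliography}

\end{document}
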